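# Optimal Coresets for Moving Points, with an Almost Space-Optimal Streaming Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, in any fixed dimension $d$, a finite set of points moving in $\mathbb R^d$ along polynomial trajectories of degree at most $r$, where $r\ge1$, has a subset of size $O(r/\varepsilon^{d/2})$ that is an ε-kernel at all times. The bound is tight in both $r$ and $\varepsilon$. The previous bounds, due to Agarwal, Har-Peled and Varadarajan, were $O(1/\varepsilon^{d-1/2})$ for linear motion and $O(1/\varepsilon^d)$ for higher fixed degrees. For fixed $d$ and $r$, we also maintain such a kernel over a stream of trajectories in $O(\varepsilon^{-d/2}(\log\log(1/\varepsilon))^{1+d/2})$ space, on a real RAM with root finding. The best previous space bound independent of the stream length, due to Zarrabi-Zadeh, has exponent $(d(r+1)-1)/2$.

## 1 Introduction

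An *ε-kernel* of a point set is a subset that retains a $1-\varepsilon$ fraction of its width in every direction. Agarwal *et al.* [2] proved that every set in $\mathbb R^d$ has an ε-kernel of size $O(1/\varepsilon^{(d-1)/2})$, and that kernels approximate the diameter, the width, and many other measures.

Moving points were among the first motivations for this notion [1]. Here each coordinate is a polynomial in time of degree at most $r$, and one subset must serve as a kernel at all times. The standard approach is *lifting*: a trajectory is identified with its coefficient vector in $\mathbb R^D$, where $D=d(r+1)$, and a kernel is computed there. This gives size $O(1/\varepsilon^{d-1/2})$ for $r=1$. A further pruning step gives $O(1/\varepsilon^d)$ for any fixed $r$ [2, 3].

Lifting is more costly when the trajectories arrive in a stream. The technique of Bentley and Saxe [6] preserves the bounds above, but adds factors polylogarithmic in the stream length $n$. For static points, Chan [9] eliminated the dependence on $n$, and Zarrabi-Zadeh [16] came within a factor $\log(1/\varepsilon)$ of the optimal space. Applied to moving points, as proposed in [16, Section 7], that algorithm pays for all $D$ dimensions. Later work improved the running times of kernel algorithms [4, 5], but we know of no improvement to these bounds for moving points.

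This suggests a question: what does motion really cost, and must the degree appear in the exponent of a space bound that is independent of $n$?

**Table 1.** Bounds for motion of degree $r$ in $\mathbb R^d$. Hidden constants may depend on $r$, except in the Θ-bound.

| Source | Kernel size | Streaming space |
|---|---|---|
| [2, 3], $r=1$ | $O(\varepsilon^{-(d-1/2)})$ | $\varepsilon^{-(d-1/2)}\log^{O(1)}n$ |
| [2, 3], $r\ge2$ | $O(\varepsilon^{-d})$ | $\varepsilon^{-d}\log^{O(1)}n$ |
| [16] | – | $O(\varepsilon^{-(d(r+1)-1)/2}\log(1/\varepsilon))$ |
| This work | $\Theta(r\,\varepsilon^{-d/2})$ | $O(\varepsilon^{-d/2}(\log\log(1/\varepsilon))^{1+d/2})$ |

**Our Results.** We prove that the worst-case kernel size is $\Theta(r/\varepsilon^{d/2})$, with constants depending only on $d$ (Theorems 4 and 5). Thus time costs exactly one extra dimension, and the degree costs a linear factor. The main step shows that all times can be covered by $O(r)$ pieces, in each of which every point has bounded position, velocity and acceleration relative to one moving simplex, after a change of the time variable. When $r$ is not fixed, we claim no running time for this construction.

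For fixed $d$ and $r$, we give a deterministic streaming algorithm with the same exponent, whose space is independent of $n$ and optimal up to a power of $\log\log(1/\varepsilon)$. More generally, it handles any fixed semialgebraic set of directions of dimension $s$, with exponent $s/2$ (Theorem 6). For $s$-variate polynomials of fixed degree, this gives kernels of optimal size $O(1/\varepsilon^{s/2})$.

The algorithm follows the plan of [16]: cut the stream into fat substreams, and pass old ones to a level where they are effectively of lower dimension. We replace both its selection rule and its projection maps. The link to the dimension $s$ comes from the parametrization theorem of Yomdin and Gromov.

## 2 Preliminaries

For a compact set $P\subset\mathbb R^D$, write $h(P,u)=\max_{p\in P}\langle p,u\rangle$ and $w(P,u)=h(P,u)+h(P,-u)$. Given $U\subseteq\mathbb S^{D-1}$, a subset $Q\subseteq P$ is an *ε-kernel for $U$* if
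$$w(Q,u)\ge(1-\varepsilon)\,w(P,u)\qquad\text{for all }u\in U.$$
We may assume $U=-U$. After rescaling ε, it then suffices to prove $h(Q,u)\ge h(P,u)-O(\varepsilon)w(P,u)$ on $U$. Throughout, $0<\varepsilon\le1/6$ and $r,s\ge1$.

A *moving point* is a polynomial map $p:\mathbb R\to\mathbb R^d$ of degree at most $r$. For a finite set $P$ of moving points, $Q\subseteq P$ is an *ε-kernel* if $w(Q(t),u)\ge(1-\varepsilon)w(P(t),u)$ for all $t$ and $u$. After lifting, this is an ε-kernel for the set of normalized vectors $(u,tu,\dots,t^ru)$, which is semialgebraic of dimension $d$.

The *complexity* of a semialgebraic set bounds the number of variables, and the number and degrees of the polynomials, in its description. We use two known results.

**Theorem 1 (Yomdin [14], Gromov [12]; see also [7])** *Let $Y\subseteq[-1,1]^j$ be semialgebraic of dimension at most $s$. Then $Y$ is the union of the images of $O(1)$ semialgebraic $C^2$ maps $(0,1)^s\to Y$ whose first and second derivatives are $O(1)$. These constants, and the complexity of the maps, depend only on $s$ and the complexity of $Y$.*

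**Theorem 2 (Chan [9], Zarrabi-Zadeh [16])** *For fixed $D$, a $(1/2)$-kernel of a stream in $\mathbb R^D$ can be maintained in $O(1)$ space and $O(1)$ amortized time per point.*

Let $K=-K$ be a compact convex set in $\mathbb R^D$. A *maximal basis* of $K$ is a basis of its span, chosen from $K$, with the largest absolute determinant. By Cramer's rule, every point of $K$ has coordinates in $[-1,1]$ in this basis. The *John ellipsoid* $\mathcal E$ of $K$, taken in its span, satisfies $\mathcal E\subseteq K\subseteq\sqrt D\,\mathcal E$.

Our model is a real RAM that finds the roots of a constant-degree polynomial in constant time. By quantifier elimination, any first-order problem of constant size over the reals can then be solved in constant time. This includes finding the maps of Theorem 1 for a set of constant complexity.

## 3 Fat Streams

For a fat point set, a kernel is obtained by keeping the input point nearest to each point of a grid [9, 15], an idea going back to Dudley [10]. We need a version of this rule for nonlinear functions.

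**Lemma 1** *Let $\Omega\subseteq[-1,1]^s$ be convex, let $A>0$, and let $0<\delta\le1$. Let $\mathcal G$ be a finite family of $C^2$ functions on Ω whose gradients and Hessians have norm at most $A$. For each $y\in\sqrt\delta\,\mathbb Z^s\cap[-2,2]^s$, select a function $g\in\mathcal G$ maximizing*
$$\operatorname{score}_y(g)=\inf_{x\in\Omega}\big(g(x)+A\|x-y\|^2\big).$$
*Then for all $g_0\in\mathcal G$ and $x_0\in\Omega$, some selected $g$ satisfies $g(x_0)\ge g_0(x_0)-As\delta/2$.*

**Proof:** Let $y_0=x_0+\nabla g_0(x_0)/(2A)$. This point lies in $[-3/2,3/2]^s$, so some grid point $y$ has $\|y-y_0\|^2\le s\delta/4$. The function $\psi(x)=g_0(x)+A\|x-y\|^2$ has Hessian at least $AI$, and $\nabla\psi(x_0)=2A(y_0-y)$. Therefore
$$\operatorname{score}_y(g_0)\ge\psi(x_0)-\frac{\|\nabla\psi(x_0)\|^2}{2A}\ge\psi(x_0)-As\delta/2.$$
The function $g$ selected for $y$ satisfies $g(x_0)+A\|x_0-y\|^2\ge\operatorname{score}_y(g)\ge\operatorname{score}_y(g_0)$. Subtracting $A\|x_0-y\|^2$ gives the claim. □

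In the rest of this section, $U\subseteq\mathbb S^{D-1}$ is semialgebraic, of constant complexity and of dimension at most $s$.

**Lemma 2** *Let $E=-E$ be a polytope with $O(1)$ vertices, and let $0<\delta\le1$. One can construct $O(\delta^{-s/2})$ score functions on $E$, each computable in constant time, with the following property. If $S\subset E$ is finite and $Q\subseteq S$ contains a maximizer over $S$ of each score, then*
$$h(Q,u)\ge h(S,u)-\delta\,h(E,u)\qquad\text{for all }u\in U.$$

**Proof:** Let $v_1,\dots,v_j$ be a maximal basis of $E$, and let $c(p)\in[-1,1]^j$ be the coordinates of $p\in E$. Put $y(u)=(\langle v_i,u\rangle)_{i\le j}$. Then $\langle p,u\rangle=\langle c(p),y(u)\rangle$ and $\|y(u)\|_\infty\le h(E,u)$.

The set $Y=\{y(u)/\|y(u)\|_\infty : u\in U,\ y(u)\ne0\}$ has constant complexity and dimension at most $s$. For each map φ that Theorem 1 provides for $Y$, the functions $g_p(x)=\langle c(p),\varphi(x)\rangle$ satisfy the hypothesis of Lemma 1 with $A=O(1)$. Take the scores of that lemma, with δ reduced by a constant factor. This handles every $u$ with $y(u)\ne0$. If $y(u)=0$, any nonempty $Q$ suffices, and one constant score ensures this. □

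We denote the resulting subset by SELECT$(S,E,\delta)$. Since the scores do not depend on $S$, it can be maintained under insertions by storing the current *winner* of each score.

Translating one point of $P$ to the origin, and taking for $E$ the parallelotope of points with coordinates in $[-1,1]$ in a maximal basis of $\operatorname{conv}(P\cup-P)$, we have $h(E,u)\le D\,w(P,u)$. We conclude:

**Theorem 3** *If $U\subseteq\mathbb S^{D-1}$ is semialgebraic, of constant complexity and of dimension at most $s$, then every finite set in $\mathbb R^D$ has an ε-kernel for $U$ of size $O(1/\varepsilon^{s/2})$.*

## 4 Kernels for Moving Points

Theorem 3 gives the exponent $d/2$ for moving points, but says little about the dependence on $r$. To determine that dependence, we let time be a complex variable.

Fix a finite family $\mathcal F$ of real polynomials of degree at most $N$, not all zero, where $N\ge1$. The function $\log\max_{f\in\mathcal F}|f(z)|$ is subharmonic on $\mathbb C$. Let μ be its Riesz measure, that is, its Laplacian divided by $2\pi$. The function is at most $N\log|z|+O(1)$ near infinity, so Jensen's formula gives $\mu(\mathbb C)\le N$. For these facts, and for the Riesz decomposition below, see [13].

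Write $A(x;a,b)=\{z:a<|z-x|<b\}$, where $0\le a<b\le\infty$. We first show that one polynomial dominates the whole family on any annulus of small mass. The use of annuli and of a dominant Laurent term is in the spirit of the complex cells of Binyamini and Novikov [7]. What we need here is that the constants are independent of both $N$ and $|\mathcal F|$.

**Lemma 3** *If $\mu(A(x;a,b))\le1/2$, then some $f_0\in\mathcal F$ satisfies $f_0(z)\ne0$ and $|f(z)|\le2|f_0(z)|$ for all $f\in\mathcal F$ and all $z$ with $2^{16}a<|z-x|<2^{-16}b$.*

**Proof:** Translate $x$ to $0$. We may assume $0<a<b<\infty$, because the other cases follow by exhausting the annulus and using that $\mathcal F$ is finite. Put $A=A(0;a,b)$.

By the Riesz decomposition, $\log\max_f|f|$ is the logarithmic potential of $\mu|_A$ plus a harmonic function on $A$. The latter has the form $\alpha\log|z|+\operatorname{Re}H(z)$, with α real and $H$ holomorphic on $A$. Set $g_f=fe^{-H}$. Then
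$$\log\max_f|g_f(z)|=\alpha\log|z|+\int_A\log|z-\zeta|\,d\mu(\zeta).$$
Define $M(\rho)=\rho^\alpha\exp\int_A\log\max(\rho,|\zeta|)\,d\mu(\zeta)$. On the circle $|z|=\rho$, the function $\log|z-\zeta|$ has mean $\log\max(\rho,|\zeta|)$ and exceeds this mean by at most $\log2$. Since $\mu(A)\le1/2$, for $a<\rho<\rho'<b$ we get
$$M(\rho)\le\max_{|z|=\rho}\max_f|g_f(z)|\le\sqrt2\,M(\rho),\tag{1}$$
$$(\rho'/\rho)^\alpha\le M(\rho')/M(\rho)\le(\rho'/\rho)^{\alpha+1/2}.\tag{2}$$

Choose an integer $k$ with $|k-\alpha-1/4|\le1/2$, and expand $g_f(z)=\sum_i c_i(f)z^i$. Apply Cauchy's estimate on circles with radii tending to $b$ and to $a$. By (1) and (2), for every $i\ge1$,
$$|c_{k+i}(f)|\rho^{k+i}\le\sqrt2M(\rho)(\rho/b)^{i-3/4},\qquad |c_{k-i}(f)|\rho^{k-i}\le\sqrt2M(\rho)(a/\rho)^{i-3/4}.$$
Suppose $2^{16}a<\rho<2^{-16}b$. As $i-3/4\ge i/4$, on $|z|=\rho$ we have
$$|g_f(z)-c_k(f)z^k|\le2\sqrt2M(\rho)\sum_{i\ge1}16^{-i}<M(\rho)/5.$$
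Let $f_0$ maximize $|c_k(f)|$, a choice independent of ρ, and put $C=|c_k(f_0)|\rho^k$. The left inequality of (1) gives $C\ge4M(\rho)/5$. Hence $|g_f|\le5C/4$ and $|g_{f_0}|\ge3C/4>0$ on the circle. □

The next lemma replaces μ by a finite set, using quorum clustering [8].

**Lemma 4** *There is a set $Z\subset\mathbb C$ of at most $4N$ points such that $\mu(A(x;a,b))\le1/2$ whenever $A(x;a/3,3b)$ misses $Z$.*

**Proof:** While the remaining mass exceeds $1/2$, choose a smallest closed disc with remaining mass at least $1/2$, and remove the mass in it. Such a disc exists by compactness. If it has center $z$ and radius ρ, put $z$ and $z+\rho$ in $Z$. At most $2N$ discs are chosen.

Suppose $A=A(x;a,b)$ has mass greater than $1/2$. Some chosen disc meets $A$. Consider the first one. When it was chosen, the mass of $A$ was intact, so $\rho\le b$. Both $z$ and $z+\rho$ are therefore at distance less than $3b$ from $x$. If both were within distance $a/3$ of $x$, the disc would lie within distance $a$ of $x$ and would miss $A$. So one of them lies in $A(x;a/3,3b)$. □

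Put $\Lambda=2^{19}$. A *ring* is a set $\{z\ne x:a\le|z-x|\le b\}$ with $0\le a\le b\le\infty$. It is *good* if $A(x;a/\Lambda,\Lambda b)$ misses $Z$.

**Lemma 5** *All but finitely many points of $\mathbb C$ can be covered by $O(N)$ good rings.*

**Proof:** If $Z$ is empty, one ring suffices. Otherwise let $\Gamma=4\Lambda$. Given $t\notin Z$, let $z$ be a nearest point of $Z$, and put $\delta=|t-z|$.

Suppose first that $A(z;\delta/\Gamma,\Gamma\delta)$ misses $Z$. Let $S$ consist of the points of $Z$ within distance $\delta/\Gamma$ of $z$, and let $\operatorname{gap}S$ be its distance to $Z\setminus S$, possibly infinite. Then $\operatorname{diam}S\le2\delta/\Gamma$ and $\operatorname{gap}S\ge\Gamma\delta/2$. Any two subsets of $Z$ whose diameters are smaller than their gaps are disjoint or nested, so at most $2|Z|$ sets $S$ arise. Fix a point $x_S$ in each. The ring with center $x_S$ and radii $\Lambda\operatorname{diam}S$ and $(\operatorname{gap}S)/\Lambda$ is good. It contains $t$, because $\delta\le|t-x_S|\le2\delta$.

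Suppose instead that some $z'\in Z$ has $\delta/\Gamma<|z-z'|<\Gamma\delta$. Order $Z$ as $z_1,z_2,\dots$ by farthest-point insertion [11]. Let $\rho_i$ be the distance from $z_i$ to its predecessors, with $\rho_1=\infty$. Put $\lambda=\delta/(3\Gamma)$. The points with $\rho_i\ge\lambda$ form a prefix, and every point of $Z$ is within distance λ of this prefix. Thus $z$ and $z'$ are within distance λ of two distinct prefix points. The later of these, $z_i$, satisfies
$$\delta/(3\Gamma)\le\rho_i\le2\Gamma\delta,\qquad|t-z_i|\le2\Gamma\delta.$$
Charge $t$ to $i$. The points charged to $i$ lie within distance $O(\rho_i)$ of $z_i$, and at distance at least $\rho_i/(2\Gamma)$ from $Z$. They are covered by $O(1)$ discs of radius $\rho_i/(2\Gamma\Lambda)$ centered at such points. Each disc, without its center, is a good ring. □

**Lemma 6** *There are $O(N)$ charts with the following properties. A chart consists of a polynomial $f_0\in\mathcal F$ and $C^2$ functions $q_f:(0,1)\to\mathbb R$, one for each $f\in\mathcal F$, with $|q_f|,|q_f'|,|q_f''|=O(1)$. For all but finitely many real $t$, there are a chart and a $\tau\in(0,1)$ such that $f_0(t)\neq0$ and $f(t)/f_0(t)=q_f(\tau)$ for every $f\in\mathcal F$. All constants are absolute.*

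**Proof:** Take a ring from Lemma 5, with center $x$ and radii $a,b$. By Lemmas 4 and 3, there is an $f_0$ with no zero on $A(x;a/2,2b)$ such that every $f/f_0$ has modulus at most $2$ there. Put $\xi=(z-x)/b$ and $\eta=a/(z-x)$. The Laurent expansion reads
$$\frac{f(z)}{f_0(z)}=\sum_{i\ge0}\beta_i\xi^i+\sum_{i\ge1}\gamma_i\eta^i,\qquad|\beta_i|,|\gamma_i|\le2^{1-i}.\tag{3}$$
If $b=\infty$, the positive powers vanish and we set $\xi=0$. If $a=0$, the negative powers vanish and $\eta=0$.

For $|\xi|,|\eta|\le1$, the right side of (3) and its first two derivatives are bounded by an absolute constant. As $z$ ranges over the real points of the ring, $(\xi,\eta)$ traces a semialgebraic subset of $[-1,1]^4$ of dimension at most one, whose complexity is an absolute constant. Substituting the maps of Theorem 1 for this set into (3) gives $O(1)$ charts for the ring. □

**Theorem 4** *Every finite set $P$ of moving points of degree at most $r$ in $\mathbb R^d$ has an ε-kernel of size $O(r/\varepsilon^{d/2})$, where the constant depends only on $d$.*

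**Proof:** Subtracting one trajectory from all of them, assume $0\in P$. Let $j\le d$ be the rank of $P$ over the field $\mathbb R(t)$. The case $j=0$ is trivial. Choose $j$ coordinates on which $P$ still has rank $j$. Let $\mathcal F$ consist of the determinants of all $j$-tuples from $P$ in these coordinates. Apply Lemma 6 with $N=dr$.

Consider a chart, and let $f_0$ be the determinant of $p_1,\dots,p_j$. These trajectories form a basis of the span of $P$ over $\mathbb R(t)$. By Cramer's rule, the coordinates of any $p\in P$ in this basis have the form $f/f_0$ with $f\in\mathcal F$. Thus, at each time $t$ covered by the chart,
$$p(t)=\sum_{i=1}^jc_{p,i}(\tau)\,p_i(t),$$
where the $c_{p,i}$ and their first two derivatives are $O(1)$.

Define $g_p(\tau,y)=\sum_ic_{p,i}(\tau)y_i$. For each of the $2j$ facets of $[-1,1]^j$, restrict $y$ to that facet. The $g_p$ are then functions of $j$ variables satisfying Lemma 1 with $A=O(1)$. Apply that lemma with $\delta=\varepsilon$. Let $Q$ be the set of trajectories selected over all charts and facets, so that $|Q|=O(r/\varepsilon^{d/2})$.

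Given a covered time $t$ and a direction $u$, put $y_i=\langle p_i(t),u\rangle$. Then $\langle p(t),u\rangle=g_p(\tau,y)$. Also $\|y\|_\infty\le w(P(t),u)$, since $0\in P$. If $y=0$, there is nothing to prove. Otherwise Lemma 1 at $(\tau,y/\|y\|_\infty)$ gives
$$h(Q(t),u)\ge h(P(t),u)-O(\varepsilon)\,w(P(t),u).$$
The finitely many remaining times follow by continuity. □

**Theorem 5** *For all $r\ge1$ and $\varepsilon\le1/6$, some set of moving points of degree at most $r$ in $\mathbb R^d$ has only ε-kernels of size $\Omega(r/\varepsilon^{d/2})$, where the constant depends only on $d$.*

**Proof:** Consider the Dirichlet kernel
$$B(\theta)=\frac1{r+1}\sum_{k=0}^r\cos((r-2k)\theta)=\frac{\sin((r+1)\theta)}{(r+1)\sin\theta}.$$
The mean of $(r-2k)^2$ is at least $r^2/3$, and $\cos x\le1-2x^2/\pi^2$ for $|x|\le\pi$. Hence $0\le B(\theta)\le1-r^2\theta^2/15$ for $|\theta|\le\pi/(r+1)$. For $\pi/(r+1)\le|\theta|\le\pi/2$, we have $|\sin\theta|\ge2/(r+1)$, so $|B(\theta)|\le1/2$. In either case, $|B(\theta)|\le1-3\varepsilon$ when $7\sqrt\varepsilon/r\le|\theta|\le1$.

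Let Θ be the set of multiples of $7\sqrt\varepsilon/r$ in $[0,1]$. Let $V$ be a maximal $3\sqrt\varepsilon$-separated set of unit vectors with nonnegative coordinates. Distinct $v,v'\in V$ have $0\le\langle v,v'\rangle\le1-3\varepsilon$, and $|\Theta||V|=\Omega(r/\varepsilon^{d/2})$. For $\theta_0\in\Theta$ and $v\in V$, define
$$p_{\theta_0,v}(\tan\theta)=\frac{B(\theta-\theta_0)}{\cos^r\theta}\,v.$$
The numerator is a homogeneous polynomial of degree $r$ in $\cos\theta$ and $\sin\theta$, so this is a moving point of degree at most $r$.

At time $\tan\theta_0$, project all these points onto $v$ and multiply by $\cos^r\theta_0$. The point $p_{\theta_0,v}$ has value $1$, and all others have absolute value at most $1-3\varepsilon$. The width is at most $2$, and omitting this point reduces it by at least $3\varepsilon$. So an ε-kernel contains every point. □

## 5 The Main Algorithm

We now turn to streams in $\mathbb R^D$, with $U$ as in Section 3. From here on, constants may depend on $D$ and on the complexity of $U$.

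Translate the first point to the origin. Let $P_T$ be the set of the first $T$ points, and let $K_T=\operatorname{conv}(P_T\cup-P_T)$. These sets are nested, and $h(K_T,u)\le w(P_T,u)$. We run the algorithm of Theorem 2 alongside ours, and let $\hat K_T$ be the convex hull of its kernel and the negated kernel. This polytope has $O(1)$ vertices, and
$$\tfrac14K_T\subseteq\hat K_T\subseteq K_T.$$
Put $\kappa=\varepsilon/(8D^2)$. Let $L$ be the least power of two exceeding $D\log_2(D/\kappa^D)$, so that $L=O(\log(1/\varepsilon))$.

The algorithm has *levels* $D,D-1,\dots,0$. Each level divides the points it receives into *epochs*. An epoch has a fixed polytope $E$, its *frame*, and maintains the winners of Lemma 2 for $E$ with $\delta=\varepsilon$. A point $p$ received at step $T$ *fits* the epoch if $p\in E+\varepsilon\hat K_T$. It then competes with the scores of a nearby point of $E$, called its *proxy*, but it is $p$ that is stored. The tolerance grows with the stream while the frame stays fixed, and this takes the place of the projections in [16].

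Every $L$ consecutive epochs form a *block*. The winner sets of closed epochs are combined in a binary counter [6]. Each enters with rank $0$. Two sets $S,S'$ of equal rank are replaced by SELECT$(S\cup S',4\hat K_T,\varepsilon/\log_2L)$, whose rank is one higher. A completed block is thus reduced to one set. Level $j$ keeps this set as $W_j$, initially empty, until its next block is completed.

When the $T$-th point $p$ arrives, we update $\hat K_T$ and call INSERT$(D,p)$.

```
INSERT(j, p):
 1: if level j has an open epoch that p does not fit then
 2:     close the epoch and add its winners to the counter of level j
 3:     if the counter has received L epochs then
 4:         for each q in W_j do INSERT(j − 1, q)
 5:         move the single set in the counter to W_j; reset the counter
 6: if level j has no open epoch then
 7:     open an epoch with frame E = 16D · K̂_T
 8: find a proxy p' in E with p − p' in ε · K̂_T
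 9: update the winners with p, using the scores of p'
```

A proxy exists in line 8 even for a new epoch, since $p\in K_T\subseteq E$. To report a kernel, we apply SELECT$(\cdot,4\hat K_T,\varepsilon)$ to the points stored at all levels.

## 6 Analysis

The main task is to show that level $0$ never closes an epoch, so that no further level is needed.

For $\sigma\le T$, call $(\sigma,T)$ *$j$-flat* if $K_\sigma\subseteq V+\kappa^{j+1}K_T$ for some linear subspace $V$ of dimension at most $j$. We may take $V$ inside the span of $K_T$. Let $\sigma_j(T)$ be the largest such σ. It exists because $K_1=\{0\}$, and it is nondecreasing in $T$.

**Lemma 7** *Let $1\le j\le D$, and suppose that $(\sigma,T)$ is not $(j-1)$-flat. Then the span of $K_\sigma$ has a $j$-dimensional subspace $V$ such that:*

*(i) $K_T\cap V\subseteq(D/\kappa^j)K_\sigma$;*

*(ii) if $\sigma\le\sigma'\le T'\le T$ and $(\sigma',T')$ is $j$-flat, then $K_{\sigma'}\subseteq V+(\varepsilon/4)K_{T'}$.*

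**Proof:** In the span of $K_T$, take the John ellipsoid of $K_T$ as the unit ball. Let $a_1\ge a_2\ge\cdots$ be the semi-axes of the John ellipsoid of $K_\sigma$, padded with zeros. Every point of $K_\sigma$ is within distance $\sqrt D\,a_j$ of the span of the first $j-1$ axes. The hypothesis therefore gives $\sqrt D\,a_j>\kappa^j$. Let $V$ be the span of the first $j$ axes. Points of $K_T\cap V$ have norm at most $\sqrt D$, and $K_\sigma$ contains the ball of radius $a_j$ in $V$. This proves (i).

For (ii), take instead the John ellipsoid of $K_{T'}$ as the unit ball, and let $V'$ witness the flatness of $(\sigma',T')$. By (i), a unit vector of $V$ lies in
$$(D/\kappa^j)K_\sigma\subseteq V'+D\kappa K_{T'}.$$
Its distance from $V'$ is thus at most $\theta=D^{3/2}\kappa<1$. Hence $\dim V'=j$. By the symmetry of principal angles, every unit vector of $V'$ is within distance θ of $V$.

A point of $K_{\sigma'}$ has norm at most $\sqrt D$ and distance at most $\sqrt D\,\kappa$ from $V'$. Its distance from $V$ is at most $\sqrt D(\kappa+\theta)\le2D^2\kappa=\varepsilon/4$. □

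**Lemma 8** *Every point received by level $j$ at step $T$ lies in $K_{\sigma_j(T)}$. In particular, level $0$ never closes an epoch.*

**Proof:** We use downward induction on $j$. For $j=D$, we have $\sigma_D(T)=T$.

Suppose the claim holds for some $j\ge1$, and that level $j$ passes on a nonempty set $W_j$ at step $T$. The block of $W_j$ was completed at a step $T_0$, so $W_j\subseteq K_\sigma$ for $\sigma=\sigma_j(T_0)$. It suffices to show that $(\sigma,T)$ is $(j-1)$-flat. Assume otherwise, and take $V$ from Lemma 7.

The following block consists of $L$ epochs. The $i$-th was opened at step $T_{i-1}$ and closed at step $T_i$ by a point $p_i$, where $T_L=T$. By induction, $p_i\in K_{\sigma_j(T_i)}$. Lemma 7(ii) gives a vector $v_i\in V$ with
$$p_i-v_i\in(\varepsilon/4)K_{T_i}\subseteq\varepsilon\hat K_{T_i}.$$
Since $p_i$ did not fit, $v_i$ is outside the frame of the epoch, which contains $4DK_{T_{i-1}}$. Thus $v_i/2$ belongs to $K_{T_i}\cap V$ but not to $2DK_{T_{i-1}}$.

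Let $\Delta_i>0$ be the absolute determinant of a maximal basis of $K_{T_i}\cap V$, in fixed coordinates on $V$. In a maximal basis of $K_{T_{i-1}}\cap V$, some coordinate of $v_i/2$ exceeds $2$ in absolute value. Exchanging $v_i/2$ for that basis vector shows that $\Delta_i\ge2\Delta_{i-1}$. By Lemma 7(i),
$$2^L\le\Delta_L/\Delta_0\le(D/\kappa^j)^j\le(D/\kappa^D)^D,$$
contrary to the choice of $L$.

Finally, a point received by level $0$ at step $T$ lies in $\kappa K_T\subseteq\varepsilon\hat K_T$, so it fits any frame. □

**Theorem 6** *Let $D$ be fixed, and let $U\subseteq\mathbb S^{D-1}$ be semialgebraic, of constant complexity and of dimension at most $s$. On a real RAM with root finding, a stream of points in $\mathbb R^D$ can be processed deterministically with*
$$O\big(\varepsilon^{-s/2}(\log\log(1/\varepsilon))^{1+s/2}\big)$$
*space and the same amortized update time, so that an ε-kernel for $U$ of size $O(1/\varepsilon^{s/2})$ can be reported after any step.*

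**Proof:** Fix a step $T$ and a direction $u\in U$, and put $H=h(K_T,u)\le w(P_T,u)$. All polytopes $\hat K$ used so far lie in $K_T$.

Consider a point $p$ received by some level, with proxy $p'$. By Lemma 2, its epoch has a winner $q$ whose proxy satisfies $\langle q',u\rangle\ge\langle p',u\rangle-16D\varepsilon H$. Hence
$$\langle q,u\rangle\ge\langle p,u\rangle-(16D+2)\varepsilon H.$$
At most $\log_2L$ merges follow at this level, each losing at most $4\varepsilon H/\log_2L$. The resulting point is either still stored or has been passed to the next level. By Lemma 8, this happens at no more than $D+1$ levels. The final selection loses another $4\varepsilon H$. The reported set $Q$ therefore satisfies $h(Q,u)\ge h(P_T,u)-O(\varepsilon)w(P_T,u)$, and it remains to divide ε by a constant at the outset.

**Space Complexity.** Put $m=(\log_2L/\varepsilon)^{s/2}$. Each level stores one frame with its $O(1)$ maps, $O(\varepsilon^{-s/2})$ winners with their scores, and $O(\log L)$ sets of size $O(m)$. A merge needs $O(m)$ further space. The total is $O(m\log L)$, as claimed.

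**Update Time.** An input point is received at most once by each level. There it is scored once, opens at most one epoch, and takes part in at most $\log_2L$ merges. Each of these costs $O(m)$ time for that point. The amortized time is again $O(m\log L)$. □

## 7 Applications

The streaming statements in this section are in the model of Section 2. Taking for $U$ the normalized vectors $(u,tu,\dots,t^ru)$ gives the following.

**Corollary 1** *For fixed $d$ and $r$, an ε-kernel of a stream of moving points of degree at most $r$ in $\mathbb R^d$ can be maintained in $O(\varepsilon^{-d/2}(\log\log(1/\varepsilon))^{1+d/2})$ space.*

By Theorem 5, any algorithm that stores such a kernel needs $\Omega(1/\varepsilon^{d/2})$ trajectories, even for linear motion. By [2], the kernel gives $(1+O(\varepsilon))$-approximations, at all times, to the diameter, the width, the smallest enclosing cylinder, and the minimum-volume bounding box. For parabolic motion in $\mathbb R^3$, the exponent of $1/\varepsilon$ in the space bound of [16] drops from $4$ to $3/2$.

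The *extent* of a finite family of functions at $x$ is $\max_ff(x)-\min_ff(x)$. An ε-kernel of the family is a subfamily retaining a $1-\varepsilon$ fraction of the extent everywhere. For polynomials, identify each function with its coefficient vector, and let $U$ consist of the normalized vectors of monomials and their negatives.

**Corollary 2** *For fixed $s$, a finite family of $s$-variate polynomials of fixed degree has an ε-kernel of size $O(1/\varepsilon^{s/2})$. Such a kernel can be reported from a stream within the space bound of Theorem 6.*

The earlier size bound was $O(1/\varepsilon^{\min\{s,k/2\}})$, where $k$ is the dimension of a linearization [2, 3]. Our exponent is optimal even for affine functions. Indeed, take $2\langle c,x\rangle-\|c\|^2$ for all $c$ in a grid of spacing $2\sqrt{s\varepsilon}$ in $[0,1]^s$. At $x=c$, the extent is at most $s$, and the function indexed by $c$ exceeds all others by at least $4s\varepsilon$.

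## 8 Conclusions

In fixed dimension, the worst-case size of an ε-kernel for motion of degree $r$ is $\Theta(r/\varepsilon^{d/2})$. For fixed $r$, the same exponent is achievable over a stream with no dependence on its length. Two gaps remain in the streaming bound. We do not know whether the power of $\log\log(1/\varepsilon)$ can be removed for moving points, or whether the space can be made linear in $r$ while remaining independent of $n$.
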